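\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ps}{\phi_\star}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Convex Gaussian Min-Max Theorem for Arbitrary Covariance and its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex Gaussian min-max theorem (CGMT) has been extended from i.i.d.\ matrices to matrices made of $k$ independent blocks, at the price of a factor $2^k$, and asymptotically to matrix variables with a fixed number of columns. We prove a CGMT for every Gaussian matrix. If the covariance of the entries of an $n\times d$ matrix has operator norm at most one, the expected value of any convex-concave problem over subsets of the unit balls is within $6(n+d)^{1/4}$ of the value of a deterministic auxiliary problem. The exponent $1/4$ is optimal. Under strong convexity we obtain a smaller error, solvable self-consistent equations, and the law of the minimizer. We apply the theorem to block models with any number of blocks, to matrix variables with a growing number of columns, and to regression with dependent samples.
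\end{abstract}

\section{Introduction and Motivation}

Let $G\in\R^{n\times d}$ be a centered Gaussian matrix, let $\cS_w\subset\R^d$ and $\cS_v\subset\R^n$ be compact and convex, and let $\psi$ be convex-concave. Many estimators in high-dimensional statistics solve a \emph{primary optimization} (PO)
\begin{equation}\label{eq:PO}
\Phi(G)=\min_{w\in\cS_w}\max_{v\in\cS_v}\ v^TGw+\psi(w,v).
\end{equation}
For i.i.d.\ entries, the CGMT \cite{Gordon,Stojnic,TOH} compares \eqref{eq:PO} with an \emph{auxiliary optimization} (AO) in which $v^TGw$ is replaced by $\|v\|g^Tw+\|w\|h^Tv$, for standard Gaussian vectors $g$ and $h$.

Akhtiamov, Bosch, Ghane, Varma and Hassibi \cite{ABGVH} extended this to $k$ independent blocks of rows, each with its own covariance. Their comparison loses a factor $2^k$, so it becomes uninformative when $k$ is proportional to $n$. They also asked what happens when the blocks are dependent.

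This paper removes both restrictions. In our AO the two players choose \emph{random} vectors $W\in\cS_w$ and $V\in\cS_v$:
\[
\ps=\inf_W\sup_V\ \E\big[W^T\xi_w+V^T\xi_v+\psi(W,V)\big].
\]
Here $\xi_w$ and $\xi_v$ are Gaussian vectors that depend linearly on $V$ and on $W$ respectively, and
\[
\Cov(\xi_w)=\E\big[G^T\,\E[VV^T]\,G\big],\qquad \Cov(\xi_v)=\E\big[G\,\E[WW^T]\,G^T\big].
\]
They take the places of $\|v\|g$ and $\|w\|h$. We prove that, whatever the covariance of $G$,
\begin{equation}\label{eq:headline}
|\E\Phi(G)-\ps|\le 6\,\kappa R_wR_v\,(n+d)^{1/4},
\end{equation}
where $\kappa^2$ is the operator norm of that covariance and $R_w,R_v$ are the radii of the two sets. For comparison, the maximum of $v^TGw$ over balls of these radii has order $\kappa R_wR_v(n+d)^{1/2}$ in the i.i.d.\ case.

Section \ref{sec:main} states the theorem, Section \ref{sec:app} gives three applications, and Section \ref{sec:lower} shows that \eqref{eq:headline} is sharp. The remaining proofs are in the appendices.

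\section{Related works}

Two extensions of \cite{ABGVH} are closest to this paper. Mallory, Huang and Austern \cite{MHA} allow the covariance to be a sum of $k$ Kronecker products of positive semidefinite (PSD) matrices, again with a factor $2^k$. Ghane, Malik and Hassibi \cite{GMH} prove an asymptotic CGMT for matrix variables, with fixed numbers of columns and blocks. Remarks \ref{rem:blocks} and \ref{rem:matrix} compare these results with ours. For independent entries with a variance profile, Bao, Han and Xu \cite{BHX} analyze approximate message passing (AMP) and the ridge estimator.

Our proof does not use Gordon's inequality, but it borrows several other ideas. Lifting self-consistent equations to a Hilbert space is a known technique for i.i.d.\ designs; see Celentano, Cheng, Pananjady and Verchand \cite{CCPV}. The operator in our AO is modeled on Voiculescu's construction of semicircular variables from creation operators \cite{VDN}. The parameter $\kappa$, and interpolation between a Gaussian matrix and its free model, come from the work of Bandeira, Boedihardjo and van Handel \cite{BBvH} on spectra. An interpolation with quadratic and Gaussian fields is used for i.i.d.\ samples in \cite{ZLTL}. The contraction in Lemma \ref{lm:fixed} is a form of the convergence argument for AMP \cite{Bolthausen,CLO}. The main new estimate is Lemma \ref{lm:key}.

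\section{Preliminaries}

Throughout, $\cS_w$ and $\cS_v$ are nonempty compact convex subsets of the centered balls of radii $R_w,R_v>0$, and $\psi$ is continuous, convex in $w$ and concave in $v$. We call $\psi$ \emph{$\mu$-strongly convex-concave}, for $\mu>0$, if $\psi-\frac\mu2\|w\|^2+\frac\mu2\|v\|^2$ is convex-concave. A mean of $G$ can be absorbed in $\psi$. We write
\[
z=(w,v),\qquad N=n+d,\qquad \rho^2=R_w^2+R_v^2,\qquad J=\diag(I_d,-I_n).
\]
The blocks of an $N\times N$ matrix $M$ are $M_{ww},M_{wv},M_{vw},M_{vv}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\tr A^TB$. For a random vector, $\|Z\|_{L^2}^2=\E\|Z\|^2$.

\subsection{The CGMT for independent blocks}

Let $G_\ell\in\R^{n_\ell\times d_\ell}$, $g_\ell\in\R^{d_\ell}$ and $h_\ell\in\R^{n_\ell}$ be independent with i.i.d.\ $\cN(0,1)$ entries. For deterministic $A_\ell$ and $B_\ell$, set
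\begin{gather}
G=\sum_{\ell=1}^kB_\ell^TG_\ell A_\ell,\label{eq:kron}\\
\phi(g,h)=\min_{w\in\cS_w}\max_{v\in\cS_v}\sum_{\ell=1}^k\Big[\|B_\ell v\|\,g_\ell^TA_\ell w+\|A_\ell w\|\,h_\ell^TB_\ell v\Big]+\psi(w,v).\label{eq:oldAO}
\end{gather}
In the \emph{block model} of \cite{ABGVH}, $B_\ell v$ is the $\ell$-th block of $v$ and $A_\ell=\Sigma_\ell^{1/2}$. Affine maps are included by appending a constant coordinate to $w$ and to $v$. We quote the next result only for comparison.

\begin{theorem}[\cite{ABGVH} for blocks, \cite{MHA} for \eqref{eq:kron}]\label{thm:old}
For all $c\in\R$ and $\eta>0$,
\[
\Pb(|\Phi(G)-c|>\eta)\le2^k\,\Pb(|\phi(g,h)-c|>\eta).
\]
\end{theorem}

\subsection{Gaussian tools}

Let $\omega$ be standard Gaussian in $\R^m$, and let $f:\R^m\to\R$ be $L$-Lipschitz. We use integration by parts, $\E[\omega f]=\E\nabla f$, the Poincar\'e inequality, $\mathrm{Var}f\le\E\|\nabla f\|^2$, and the bound $\Pb(f-\E f>\eta)\le e^{-\eta^2/(2L^2)}$ \cite{BLM}. For Lipschitz $y:\R^m\to\R^m$, the second-order Stein formula \cite{BZ} gives
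\begin{equation}\label{eq:stein2}
\E(\omega^Ty-\operatorname{div}y)^2=\E\|y\|^2+\E\tr[(\nabla y)^2]\le\E\|y\|^2+\E\|\nabla y\|_F^2 .
\end{equation}

Next, let $(\xi,\zeta)$ be a centered Gaussian pair. Let $Z$ be a bounded function of $\xi$ and of randomness independent of $(\xi,\zeta)$. For a deterministic matrix $\Lambda$,
\begin{equation}\label{eq:regress}
\E Z\xi^T=\Lambda\,\E\xi\xi^T\quad\Longrightarrow\quad\E Z\zeta^T=\Lambda\,\E\xi\zeta^T .
\end{equation}
To see this, write $\zeta$ as a linear image of $\xi$ plus a centered vector independent of $Z$.

\subsection{Regression with dependent samples}\label{sec:regsetup}

Let $X\in\R^{n\times d}$ be a centered Gaussian design and $y=X\theta^*/\sqrt d+\varsigma$. The noise $\varsigma$ is independent of $X$, and we condition on it. Consider
\begin{equation}\label{eq:regression}
\min_{\theta\in\theta^*+\cS_w}\ \mathrm{loss}\big(y-X\theta/\sqrt d\big)+\mathrm{reg}(\theta),\qquad\mathrm{loss}(u)=\max_{v\in\cS_v}\ v^Tu-\mathrm{loss}^*(v).
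\end{equation}
For the Huber loss, $\cS_v$ is a cube and $\mathrm{loss}^*(v)=\|v\|^2/2$. With $w=\theta-\theta^*$ and $G=-X/\sqrt d$, this is \eqref{eq:PO} with $\psi=f(w)-c(v)$, where $f(w)=\mathrm{reg}(\theta^*+w)$ and $c(v)=\mathrm{loss}^*(v)-\varsigma^Tv$.

Under \eqref{eq:kron}, the cross-covariance of any two rows is a symmetric matrix. This generally fails for correlated sources with different covariances. It also generally fails when the rows form a stationary autoregression $x_{i+1}=Ax_i+\cN(0,I_d)$ with $\|A\|<1$. Theorem \ref{thm:old} then applies for no $k$, although in the last example the covariance of the entries of $X$ has norm at most $(1-\|A\|)^{-2}$.

\section{Main results}\label{sec:main}

Let $G$ be any centered Gaussian matrix and put $\kappa^2=\max_{\|B\|_F=1}\E\langle G,B\rangle^2$. Let $\sigma$ and $\tau$ be positive numbers such that, on $\cS_w\times\cS_v$,
\begin{equation}\label{eq:params}
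\Cov(Gw)\preceq\sigma^2R_w^2I,\qquad\Cov(G^Tv)\preceq\sigma^2R_v^2I,\qquad\|\E[Gwv^TG]\|_F\le\tau R_wR_v .
\end{equation}
We exclude the trivial case $\kappa=0$. The choice $\sigma=\kappa$ is always allowed. Define
\[
H=\begin{pmatrix}0&G^T\\G&0\end{pmatrix},\qquad K=\begin{pmatrix}0&G'^T\\G&0\end{pmatrix},\qquad\cE(B)=\E[KBK^T].
\]
The AO comes in two versions, which we treat together.
\begin{itemize}
\item In the \emph{coupled} version, $G'=G$ and $\nu=\sqrt{\kappa\sigma}$. This version gives \eqref{eq:headline}.
\item In the \emph{split} version, $G'$ is an independent copy of $G$ and $\nu=\sqrt{\max(\kappa\sigma,\tau)}$. Here $\cE(B)$ is block diagonal, so the two Gaussian vectors in the AO are independent, as in Gordon's.
\end{itemize}
We regard $\cE$ as a deterministic linear map, also when its argument is random. The following inequality takes the place of Gordon's comparison conditions.

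\begin{lemma}\label{lm:key}
Let $\omega$ be a standard Gaussian vector, and let $g$ consist of $N$ of its coordinates. Let $Z=Z(\omega)\in\R^N$ be Lipschitz, with $\|Z\|\le\rho$ and $\|\nabla Z\|\le L$ almost surely. Put $C=\cE(\E ZZ^T)$. Suppose that $\nabla_gZ=DC^{1/2}$ for a bounded symmetric random matrix $D$. Then
\[
\big|\E\langle D,\ \cE(ZZ^T)-C\rangle\big|\le4\kappa\rho L\sqrt N .
\]
\end{lemma}

We now define the AO. Let $\Omega$ be $\R^{\mathbb N}$ with the standard Gaussian measure. Choose i.i.d.\ copies $K^{(1)},K^{(2)},\dots$ of $K$ on $\Omega$, and an orthonormal basis $(e_j)$ of $L^2(\Omega)$. For $Z\in L^2(\Omega;\R^N)$ put
\[
\T Z=\sum_{j\ge1}K^{(j)}\,\E[e_jZ].
\]
The series converges in $L^2$, and $\T$ is a bounded linear operator. The vectors $\T Z$ are centered and jointly Gaussian, and Parseval's identity gives
\begin{equation}\label{eq:covT}
\E\big[\T Z\,(\T Z')^T\big]=\cE(\E ZZ'^T).
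\end{equation}
For $Z=(W,V)$ write $\T Z=(\xi_w,\xi_v)$. Then $\xi_w$ depends only on $V$, and $\xi_v$ only on $W$. Hence $\E Z^T\T Z$ is bilinear in $(W,V)$. The AO is the convex-concave problem
\begin{equation}\label{eq:AO}
\ps=\inf_W\sup_V\cL(W,V),\qquad\cL(W,V)=\E\big[Z^T\T Z+\psi(Z)\big],
\end{equation}
over measurable $W:\Omega\to\cS_w$ and $V:\Omega\to\cS_v$.

To solve it we need one more piece of notation. Let $\cM$ be the set of symmetric $M$ with $M_{ww}\succeq0$ and $M_{vv}\preceq0$. For strongly convex-concave $\psi$, $M\in\cM$ and $x\in\R^N$, let $\hat z(M,x)$ be the unique saddle point on $\cS_w\times\cS_v$ of
\begin{equation}\label{eq:prox}
\psi(z)+\tfrac12z^TMz+x^Tz .
\end{equation}
Note that $-\Lambda\in\cM$ implies $\cE(\Lambda)\in\cM$.

\begin{theorem}[CGMT for arbitrary covariance]\label{thm:main}
In either version, $\ps$ does not depend on the choice of $(K^{(j)})$ and $(e_j)$. Put
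\[
\Delta=6\,\nu R_wR_vN^{1/4},\qquad\Delta_\mu=\frac{9\,\nu^2\rho^2\sqrt N}{2\mu}.
\]
\begin{enumerate}
\item We have $|\E\Phi(G)-\ps|\le\Delta$, and for all $\eta>0$,
\begin{equation}\label{eq:tail}
\Pb\big(|\Phi(G)-\ps|>\Delta+\eta\big)\le2\exp\Big(-\frac{\eta^2}{2\sigma^2R_w^2R_v^2}\Big).
\end{equation}
\item Let $\psi$ be $\mu$-strongly convex-concave. Then Part 1 also holds with $\Delta_\mu$ in place of $\Delta$. Moreover, the equations
\begin{equation}\label{eq:SC}
\xi\sim\cN(0,\cE(Q)),\qquad Z=\hat z(\cE(\Lambda),\xi),\qquad\E ZZ^T=Q,\qquad\E Z\xi^T=\Lambda\,\cE(Q)
\end{equation}
have a solution with $Q\succeq0$ and $-\Lambda\in\cM$. For every such solution, $\ps=\E[\psi(Z)+\xi^TZ]$, and $Z$ has the law of the unique saddle point of \eqref{eq:AO}.
\item Let $\psi$ be $\mu$-strongly convex in $w$, and put $\delta=\Delta$. If $\psi$ is $\mu$-strongly convex-concave, one may instead take $\delta=\Delta_{\mu/2}$. The PO and the AO have unique minimizers $w_\Phi$ and $W_\star$, and the quadratic Wasserstein distance between their laws satisfies
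\[
\mathcal W_2(w_\Phi,W_\star)^2\le8\delta/\mu .
\]
For every nonempty $\cS\subset\R^d$ and $\eta>0$, the inequality
\[
\dist(w_\Phi,\cS)^2\le2\,\E\dist(W_\star,\cS)^2+8(\delta+\eta)/\mu
\]
fails with probability at most the right side of \eqref{eq:tail}.
\end{enumerate}
\end{theorem}

The theorem requires neither smoothness nor separability of $\psi$, and the covariance may be singular. When $\nu\le\kappa$, the error in Part 1 is at most $6N^{-1/4}$ times the natural scale $\kappa R_wR_v\sqrt N$. If also $R_w=R_v$ and $\mu$ has order $\kappa\sqrt N$, Part 2 improves this ratio to $O(N^{-1/2})$.

\begin{remark}\label{rem:blocks}
In the block model, Theorem \ref{thm:old} and Gaussian concentration locate $\Phi(G)$ to within $O(\kappa R_wR_v\sqrt k)$. Part 1 replaces $\sqrt k$ by $N^{1/4}$ for every $k$, and Part 2 replaces it by a constant in the regime just described. Theorem \ref{thm:main} does not contain all of \cite{ABGVH,MHA}. For $k\ll\sqrt N$ and no strong convexity, their error for their own AO is smaller. They also prove a one-sided bound without convexity, and they locate the minimizer under a gap condition where Part 3 assumes strong convexity.
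\end{remark}

\begin{remark}\label{rem:matrix}
Matrix variables with $r$ columns correspond to the Gaussian matrix $I_r\otimes G$. Bosch and Panahi \cite{BP} proposed an exact identity for this case, to which \cite{GMH} gives counterexamples. Theorem 1 of \cite{GMH} shows that the PO and a nested AO agree asymptotically in the block model, for fixed $r$ and $k$, and gives no rate. That paper also reports concurrent work of Bosch on matrix variables under strong convexity. Theorem \ref{thm:matrix} below has an explicit error, allows any $k$, and lets $r$ grow. Its AO constrains expected Gram matrices, whereas the AO of \cite{GMH} constrains them for each realization.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Any number of blocks}

For the model \eqref{eq:kron}, our AO is \eqref{eq:oldAO} with the norms replaced by $L^2$ norms.

\begin{theorem}\label{thm:blocks}
Let $G$ be as in \eqref{eq:kron}. Then $\kappa^2=\|\sum_\ell A_\ell^TA_\ell\otimes B_\ell^TB_\ell\|$, and Theorem \ref{thm:main} holds in the split version with $\sigma=\nu=\kappa$. Its value is
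\[
\ps=\inf_W\sup_V\ \sum_{\ell=1}^k\Big[\|B_\ell V\|_{L^2}\,\E g_\ell^TA_\ell W+\|A_\ell W\|_{L^2}\,\E h_\ell^TB_\ell V\Big]+\E\psi(W,V),
\]
where $W\in\cS_w$ and $V\in\cS_v$ range over measurable functions of $(g,h)$.
\end{theorem}

In the block model $\kappa^2=\max_\ell\|\Sigma_\ell\|$, so no bound depends on $k$. In particular, every row may have its own mean and covariance.

\subsection{Matrix variables with many columns}

Keep $G$ and $\kappa$ from Theorem \ref{thm:blocks}. Now let $w\in\R^{d\times r}$ and $v\in\R^{n\times r}$, and replace $v^TGw$ in \eqref{eq:PO} by $\tr(v^TGw)$. The radii refer to the Frobenius norm. Let $s\in[r^{-1/2},1]$ be such that $\|w\|\le sR_w$ and $\|v\|\le sR_v$ in operator norm on $\cS_w\times\cS_v$. The choice $s=1$ is always allowed.

Let $g_\ell\in\R^{d_\ell\times r}$ and $h_\ell\in\R^{n_\ell\times r}$ be independent standard Gaussian matrices. For functions $W\in\cS_w$ and $V\in\cS_v$ of $(g,h)$, define
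\begin{gather*}
\alpha_\ell(W)=\big(\E W^TA_\ell^TA_\ell W\big)^{1/2},\qquad\beta_\ell(V)=\big(\E V^TB_\ell^TB_\ell V\big)^{1/2},\\
\cL'(W,V)=\sum_{\ell=1}^k\E\Big[\langle g_\ell\beta_\ell(V),A_\ell W\rangle+\langle h_\ell\alpha_\ell(W),B_\ell V\rangle\Big]+\E\psi(W,V).
\end{gather*}
The order of optimization below is the one introduced in \cite{GMH}.

\begin{theorem}\label{thm:matrix}
Theorem \ref{thm:main} holds in the split version with $\sigma=s\kappa$ and
\[
\Delta=6\kappa\sqrt{sr}\,R_wR_v(n+d)^{1/4},\qquad\Delta_\mu=\frac{9\,sr\kappa^2\rho^2\sqrt{n+d}}{2\mu}.
\]
With $\alpha$ and $\beta$ ranging over the attainable $k$-tuples,
\begin{equation}\label{eq:nested}
\ps=\inf_\alpha\ \sup_\beta\ \inf_{W:\,\alpha(W)=\alpha}\ \sup_{V:\,\beta(V)=\beta}\cL'(W,V).
\end{equation}
Suppose that $\psi$ is strongly convex-concave. For PSD $r\times r$ matrices $\alpha_\ell,\beta_\ell,p_\ell,q_\ell$, let $(W,V)$ be the saddle point of
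\begin{equation}\label{eq:scalarAO}
\psi(w,v)+\sum_{\ell=1}^k\Big[\big\langle g_\ell\beta_\ell+\tfrac12A_\ell wp_\ell,\ A_\ell w\big\rangle+\big\langle h_\ell\alpha_\ell-\tfrac12B_\ell vq_\ell,\ B_\ell v\big\rangle\Big].
\end{equation}
Then the equations
\begin{equation}\label{eq:scalarSC}
\alpha_\ell=\alpha_\ell(W),\qquad\beta_\ell=\beta_\ell(V),\qquad p_\ell\alpha_\ell=\E(B_\ell V)^Th_\ell,\qquad q_\ell\beta_\ell=-\E(A_\ell W)^Tg_\ell
\end{equation}
have a solution, and every solution satisfies $\ps=\cL'(W,V)$.
\end{theorem}

Relative to the scale $\kappa R_wR_v\sqrt{n+d}$, the error $\Delta$ vanishes whenever $r=o(\sqrt{n+d})$. If $s=O(r^{-1/2})$, it vanishes for all $r=o(n+d)$. For $r=1$, \eqref{eq:scalarSC} is a system of $4k$ scalar equations.

\subsection{Regression with dependent samples}

For the problem \eqref{eq:regression}, the AO separates into two proximal problems, for every covariance.

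\begin{theorem}\label{thm:reg}
Let $G$ be any centered Gaussian matrix, and let $\psi=f(w)-c(v)$ with $f$ and $c$ continuous and $\mu$-strongly convex. For PSD matrices $Q_w,Q_v,\Lambda_w,\Lambda_v$, let
\begin{align*}
\xi_w&\sim\cN(0,\E G^TQ_vG),&W&=\argmin_{w\in\cS_w}\ f(w)+\xi_w^Tw+\tfrac12w^T\E[G^T\Lambda_vG]w,\\
\xi_v&\sim\cN(0,\E GQ_wG^T),&V&=\argmin_{v\in\cS_v}\ c(v)-\xi_v^Tv+\tfrac12v^T\E[G\Lambda_wG^T]v .
\end{align*}
The equations
\begin{equation}\label{eq:regSC}
Q_w=\E WW^T,\quad Q_v=\E VV^T,\quad\E W\xi_w^T=-\Lambda_w\Cov(\xi_w),\quad\E V\xi_v^T=\Lambda_v\Cov(\xi_v)
\end{equation}
have a solution. For every solution,
\[
\Big|\E\Phi(G)-\E\big[f(W)-c(V)+\xi_w^TW+\xi_v^TV\big]\Big|\le\frac{9\kappa^2\rho^2\sqrt N}{2\mu},\qquad\mathcal W_2(w_\Phi,W)^2\le\frac{72\kappa^2\rho^2\sqrt N}{\mu^2}.
\]
\end{theorem}

Suppose that in \eqref{eq:regression} the covariance of the entries of $X$ has bounded norm, $n=O(d)$, $\rho^2=O(d)$, and $\mu$ is fixed. Then the law of the normalized error $(\hat\theta-\theta^*)/\sqrt d$ is within $O(d^{-1/4})$ of that of $W/\sqrt d$. This covers the correlated sources and the autoregression of Section \ref{sec:regsetup}.

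\section{Lower bounds}\label{sec:lower}

We first show that the AO \eqref{eq:oldAO} has to be modified when $k$ is large.

\begin{proposition}
The factor $2^k$ in Theorem \ref{thm:old} cannot be replaced by $e^{o(k)}$.
\end{proposition}

\begin{proof}
Take the block model with $k=n$, $d=1$, $\Sigma_\ell=1$, $\cS_w=\{1\}$, $\cS_v=[-1,1]^k$ and $\psi=0$. Then $\Phi(G)=\sum_\ell|G_\ell|$ and $\phi(g,h)=\sum_\ell(g_\ell+|h_\ell|)_+$. Their means are $km_1$ and $km_2$, with constants $m_2>m_1$. Choose $c=km_2$ and $\eta=k(m_2-m_1)/2$. Then $\Pb(|\Phi(G)-c|>\eta)\to1$. On the other hand, $\phi$ is $\sqrt{2k}$-Lipschitz, so $\Pb(|\phi-c|>\eta)$ decays exponentially in $k$.
\end{proof}

Next we show that the error in Theorem \ref{thm:main} has the right order.

\begin{proposition}
For every $m\ge1$ there is a block model with $N=(m+1)^2$, $\kappa=\sigma=\nu=1$ and $R_w=R_v=\sqrt2$ such that, in both versions,
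\[
\ps-\E\Phi(G)\ge\tfrac15N^{1/4}-7 .
\]
\end{proposition}

\begin{proof}
Let $w=(1,x)$, where $x\in\R^m$ and $\|x\|\le1$. Let $v=(y,u_1,\dots,u_m)$ have blocks in $\R^m$, with $\|y\|\le1$ and $\|u_\ell\|\le m^{-1/2}$. For independent $G_0,\dots,G_m\sim\cN(0,I_m)$, take
\[
v^TGw=y^TG_0+\sum_{\ell=1}^mx_\ell\,u_\ell^TG_\ell,\qquad\psi=-\sqrt m\,x^Ty .
\]
Theorem \ref{thm:blocks} gives the stated parameters. Since $\mathrm{Var}\|G_0\|^2=2m$, we have $\E\big|\|G_0\|-\sqrt m\big|\le\sqrt2$. Hence $c_m=\E\|G_0\|$ lies in $[\sqrt m-\sqrt2,\sqrt m]$.

In the PO choose $x=G_0/\|G_0\|$. Then $\|x\|_1\le\|G_0\|_1/\sqrt m+\big|\|G_0\|-\sqrt m\big|$, and so
\[
\E\Phi(G)\le\E\|G_0-\sqrt m\,x\|+\E\|x\|_1\le\sqrt{2m/\pi}+2\sqrt2 .
\]

In the AO fix any $W=(1,X)$ and put $a_\ell=\|X_\ell\|_{L^2}$, so that $\sum_\ell a_\ell\le\sqrt m$. By \eqref{eq:covT}, $\xi_v=(h_0,a_1h_1,\dots,a_mh_m)$ with standard Gaussian vectors $h_\ell$. Respond with $Y=h_0/\|h_0\|$ and $U_\ell=m^{-1/2}h_\ell/\|h_\ell\|$. Then $\E Y_\ell^2=1/m$. The vector $\xi_w$ is centered, and each of its last $m$ coordinates has variance $1/m$. Therefore
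\[
\E V^T\xi_v=c_m+\frac{c_m}{\sqrt m}\sum_\ell a_\ell,\qquad\E\psi\ge-\sum_\ell a_\ell,\qquad\E W^T\xi_w\ge-1,
\]
where the two inequalities follow from Cauchy--Schwarz. Thus $\ps\ge2c_m-\sqrt m-1\ge\sqrt m-2\sqrt2-1$. Finally, $1-\sqrt{2/\pi}>1/5$ and $\sqrt m\ge N^{1/4}-1$.
\end{proof}

\section{Conclusion and future work}

The value of a convex-concave problem with an arbitrary Gaussian matrix is described by one deterministic AO, with an error of optimal order. We do not know whether a one-sided bound of this kind holds for nonconvex $\cS_w$. Such a bound could be used to locate minimizers without strong convexity. It would also be useful to know which covariances allow an error below $N^{1/4}$.

\appendices

\section{Proof of Theorem \ref{thm:main}: the expected value}

We begin with two technical lemmas, in which $\psi$ is $\mu$-strongly convex-concave. We then bound $|\E\Phi(G)-\ps|$ assuming Lemma \ref{lm:key}, and prove that lemma last.

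\begin{lemma}\label{lm:saddle}
Let $M,M'\in\cM$ and $x,x'\in\R^N$.
\begin{enumerate}
\item A point $z$ equals $\hat z(M,x)$ if and only if it is a saddle point of $\psi+\langle Mz+x,\cdot\rangle$.
\item For $u=\hat z(M,x)-\hat z(M,x')$ we have $u^TJMu\ge0$ and
\begin{equation}\label{eq:mono}
\mu\|u\|^2+u^TJMu\le-u^TJ(x-x').
\end{equation}
\item The map $\hat z$ is Lipschitz. For each $M$ and almost every $x$, the Jacobian $D=\nabla_x\hat z(M,x)$ exists, $-D\in\cM$, $\|D\|\le1/\mu$, and
\begin{equation}\label{eq:chain}
\hat z(M',x')-\hat z(M,x)=D\big[x'-x+(M'-M)\hat z(M,x)\big]+o(\|x'-x\|+\|M'-M\|).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1.} This is the first-order optimality condition for a convex function plus a smooth convex function, applied to each player.

{\bf 2.} Let $z=\hat z(M,x)$, $z'=\hat z(M,x')$ and $y=Mz+x$. Part 1 and strong convexity in each variable give
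\[
\psi(w',v)-\psi(w,v')-y^TJu\ge\tfrac\mu2\|u\|^2 .
\]
Adding the same inequality with $x$ and $x'$ exchanged gives \eqref{eq:mono}. Also $u^TJMu=u_w^TM_{ww}u_w-u_v^TM_{vv}u_v\ge0$.

{\bf 3.} By \eqref{eq:mono}, $\hat z(M,\cdot)$ is $1/\mu$-Lipschitz, and hence differentiable almost everywhere. By Part 1,
\[
\hat z(M',x')=\hat z\big(M,\ x'+(M'-M)\hat z(M',x')\big).
\]
Since $\|\hat z\|\le\rho$, this gives joint Lipschitz continuity and then \eqref{eq:chain}.

Let $F(x)$ be the saddle value of \eqref{eq:prox}. With $z,z'$ as in Part 2, the saddle inequalities give
\[
(x'-x)^T(w',v)\le F(x')-F(x)\le(x'-x)^T(w,v').
\]
Thus $\hat z(M,\cdot)=\nabla F$, and $D$ is symmetric almost everywhere. Finally, \eqref{eq:mono} gives $y^TJDy\le0$ for all $y$. Taking $y$ supported on one block shows that $D_{ww}\preceq0$ and $D_{vv}\succeq0$.
\end{proof}

Fix $t\in[0,\pi/2]$ and $\epsilon\ge0$, and write $a=\sin t$, $b=\cos t$. Suppose that $\Omega$ also carries $H$ and $g_0\sim\cN(0,I_N)$, independent of each other and of $(K^{(j)})$. This assumption is not needed when $t=\epsilon=0$. For $Z=(W,V)$ with values in $\cS_w\times\cS_v$, define
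\[
\cL_t(Z)=\E\Big[\psi(Z)+\epsilon g_0^TZ+\frac a2Z^THZ+b\,Z^T\T Z\Big].
\]
Call a pair $(Q,\Lambda)$ with $Q\succeq0$ and $-\Lambda\in\cM$ \emph{consistent} if, for $\xi\sim\cN(0,\cE(Q))$ independent of $(H,g_0)$, the vector
\begin{equation}\label{eq:Zt}
Z=\hat z\big(aH+b^2\cE(\Lambda),\ b\xi+\epsilon g_0\big)
\end{equation}
satisfies $\E ZZ^T=Q$ and $\E Z\xi^T=b\Lambda\cE(Q)$. For $t=\epsilon=0$ this is \eqref{eq:SC}.

\begin{lemma}\label{lm:fixed}
A consistent pair exists. For every consistent pair there is a $Z$ on $\Omega$ that satisfies $\E ZZ^T=Q$ and \eqref{eq:Zt} with $\xi=\T Z$. This $Z$ is the unique saddle point of $\cL_t$.
\end{lemma}

\begin{proof}
{\bf Existence.} First let $\epsilon>0$, and write $\xi=\cE(Q)^{1/2}g$ with $g$ standard Gaussian. Consider the compact convex set
\[
\{Q\succeq0:\tr Q\le\rho^2\}\times\{\Lambda:-\Lambda\in\cM,\ \|\Lambda\|\le1/\mu\}
\]
and the continuous map $(Q,\Lambda)\mapsto(\E ZZ^T,\ \epsilon^{-1}\E Zg_0^T)$, with $Z$ given by \eqref{eq:Zt}. Conditionally on $H$, the vector $b\xi+\epsilon g_0$ has a density. So Part 3 of Lemma \ref{lm:saddle} applies at this point almost surely, and integration by parts gives
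\[
\epsilon^{-1}\E Zg_0^T=\E D,\qquad\E Z\xi^T=b\,\E[D]\,\cE(Q).
\]
By the first identity the map sends the set into itself, so Brouwer's theorem gives a fixed point. By the second, the fixed point is consistent. For $\epsilon=0$, take a subsequential limit of these pairs and use dominated convergence.

{\bf Realization on $\Omega$.} Since $K^T$ has the law of $K$ and $KJ=-JK$,
\begin{equation}\label{eq:adj}
\tr(B\,\cE(B'))=\tr(\cE(B)B'),\qquad\cE(JB)=-J\cE(B).
\end{equation}
Fix a consistent pair. Let $\mathcal C$ be the set of $Z:\Omega\to\cS_w\times\cS_v$ with $\E ZZ^T=Q$. It is closed in $L^2$, and it is nonempty because every law on $\R^N$ can be realized on $\Omega$. Let $\Gamma(Z)$ be the right side of \eqref{eq:Zt} with $\xi=\T Z$.

For $Z\in\mathcal C$, the vector $\T Z$ has law $\cN(0,\cE(Q))$. It is a function of $(K^{(j)})$, and so is independent of $(H,g_0)$. Consistency gives $\Gamma(Z)\in\mathcal C$. Together with \eqref{eq:regress} and \eqref{eq:covT}, it also gives
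\begin{equation}\label{eq:response}
\E\big[\Gamma(Z)(\T U)^T\big]=b\,\Lambda\,\cE(\E ZU^T)\qquad\text{for all }U\in L^2(\Omega;\R^N).
\end{equation}
Let $P=b^2\diag(\cE(\Lambda)_{ww},-\cE(\Lambda)_{vv})\succeq0$. This is the symmetric part of $J(aH+b^2\cE(\Lambda))$. For $Z,Z'\in\mathcal C$, put $U=Z-Z'$ and $U'=\Gamma(Z)-\Gamma(Z')$. Using \eqref{eq:mono}, \eqref{eq:response} and \eqref{eq:adj} in turn,
\[
\E\,U'^T(\mu I+P)U'\le-b\,\E\,U'^TJ\,\T U=-b^2\tr\big(J\Lambda\,\cE(\E UU^T)\big)=\E\,U^TPU .
\]
Now $P\preceq\frac{\|P\|}{\mu+\|P\|}(\mu I+P)$. So $\Gamma$ is a strict contraction of $\mathcal C$ for the equivalent norm $(\E U^T(\mu I+P)U)^{1/2}$, and it has a fixed point $Z$.

{\bf Saddle property.} Taking the trace in \eqref{eq:response} and using \eqref{eq:adj} gives $\T^*Z=b\,\cE(\Lambda)Z$. Hence
\[
y:=\epsilon g_0+aHZ+b(\T+\T^*)Z=\big(aH+b^2\cE(\Lambda)\big)Z+b\,\T Z+\epsilon g_0 .
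\]
By Part 1 of Lemma \ref{lm:saddle}, $Z$ is almost surely a saddle point of $\psi+\langle y,\cdot\rangle$. If $Z'$ differs from $Z$ in only one of the two blocks, bilinearity gives
\[
\cL_t(Z')-\cL_t(Z)=\E\big[\psi(Z')-\psi(Z)+y^T(Z'-Z)\big].
\]
So $Z$ is a saddle point of $\cL_t$. It is unique because $\cL_t$ is strongly convex-concave.
\end{proof}

\begin{proof}[Proof of Parts 1 and 2, apart from the tail bound]
{\bf 1. The value of the AO.} Let $\psi$ be $\mu$-strongly convex-concave. Lemma \ref{lm:fixed} with $t=\epsilon=0$ proves all the claims about \eqref{eq:SC}. The formula $\ps=\E[\psi(Z)+\xi^TZ]$ does not involve $(K^{(j)})$ or $(e_j)$. A general $\psi$ is a uniform limit of strongly convex-concave ones, so $\ps$ never depends on these choices. We may therefore assume that $\Omega$ carries $H$ and $g_0$ as above.

{\bf 2. Interpolation.} Keep $\psi$ $\mu$-strongly convex-concave, and fix $\epsilon>0$. Let $F(t)$ be the saddle value of $\cL_t$. At $t=\pi/2$ the saddle point is $\hat z(H,\epsilon g_0)$, and $\frac12z^THz=v^TGw$. Hence
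\begin{equation}\label{eq:ends}
|F(0)-\ps|\le\epsilon\rho\sqrt N,\qquad|F(\pi/2)-\E\Phi(G)|\le\epsilon\rho\sqrt N .
\end{equation}
On variables with values in $\cS_w\times\cS_v$, the forms $\E Z^THZ$ and $\E Z^T\T Z$ are bounded and $L^2$-continuous. Let $Z=(W,V)$ and $Z'=(W',V')$ be the saddle points at $t$ and $t'$. Since $\cL_{t'}(W',V)\le\cL_{t'}(W,V')$,
\[
\tfrac\mu2\|Z-Z'\|_{L^2}^2\le\cL_t(W',V)-\cL_t(W,V')\le O(|t-t'|).
\]
The saddle inequalities also give
\[
(\cL_{t'}-\cL_t)(W',V)\le F(t')-F(t)\le(\cL_{t'}-\cL_t)(W,V').
\]
It follows that $F$ is continuously differentiable, with
\begin{equation}\label{eq:Fprime}
F'(t)=\frac b2\,\E Z^THZ-a\,\E Z^T\T Z .
\end{equation}

{\bf 3. Integration by parts.} By Lemma \ref{lm:fixed}, we may compute \eqref{eq:Fprime} in the finite-dimensional model \eqref{eq:Zt}, for a consistent pair and with $\xi$ in place of $\T Z$. Write $C=\cE(Q)$, $\xi=C^{1/2}g$ and $H=\sum_i\gamma_iH_i$, where the $H_i$ are deterministic and $\omega=(\gamma,g,g_0)$ is standard Gaussian. Then $Z$ is a bounded Lipschitz function of $\omega$. By \eqref{eq:chain}, almost surely,
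\[
\partial_{\gamma_i}Z=aDH_iZ,\qquad\nabla_gZ=bDC^{1/2},\qquad\nabla_{g_0}Z=\epsilon D .
\]
Let $\cE_H(B)=\sum_iH_iBH_i$. Integration by parts gives $\frac12\E Z^THZ=a\,\E\langle D,\cE_H(ZZ^T)\rangle$ and $\E Z^T\xi=b\,\E\langle D,C\rangle$. Therefore
\begin{equation}\label{eq:two}
F'(t)=a\,\E\langle bD,\ \cE(ZZ^T)-C\rangle+ab\,\E\langle D,\ (\cE_H-\cE)(ZZ^T)\rangle .
\end{equation}

For fixed $z\in\cS_w\times\cS_v$ and $y\in\R^N$, both $y^THz$ and $y^TKz$ have standard deviation at most $\sigma R_w\|y_v\|+\sigma R_v\|y_w\|\le\sigma\rho\|y\|$. So $\cE_H(ZZ^T)$ and $C$ are at most $\sigma^2\rho^2I$, and
\[
\nabla Z\,\nabla Z^T=D\big(a^2\cE_H(ZZ^T)+b^2C+\epsilon^2I\big)D\preceq L^2I,\qquad L=\frac{\sqrt{\sigma^2\rho^2+\epsilon^2}}{\mu}.
\]
Lemma \ref{lm:key}, applied with $bD$, bounds the absolute value of the first term of \eqref{eq:two} by $4a\kappa\rho L\sqrt N$.

The second term vanishes in the coupled version. In the split version, $(\cE_H-\cE)(zz^T)$ consists of the off-diagonal block $\E[Gwv^TG]$ and its transpose. Its Frobenius norm is at most $\sqrt2\,\tau R_wR_v\le\tau\rho^2$, and $\|D\|_F\le\sqrt N/\mu$. In both versions, then, the second term is at most $ab\,\nu^2\rho^2\sqrt N/\mu$ in absolute value.

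Over $[0,\pi/2]$ we have $\int a\,dt=1$ and $\int ab\,dt=\frac12$. Integrating \eqref{eq:two}, using \eqref{eq:ends} and letting $\epsilon\to0$, we obtain
\[
|\E\Phi(G)-\ps|\le\big(4\kappa\sigma+\tfrac12\nu^2\big)\rho^2\sqrt N/\mu\le\Delta_\mu .
\]

{\bf 4. General $\psi$.} The change of variables $(w,v)\mapsto(cw,v/c)$ preserves $\Phi(G)$, $\ps$, $R_wR_v$ and the conditions \eqref{eq:params}. So we may assume $R_w=R_v=R$. Adding $\frac\mu2(\|w\|^2-\|v\|^2)$ to $\psi$ changes each of $\Phi(G)$ and $\ps$ by at most $\mu R^2/2$. By Step 3,
\[
|\E\Phi(G)-\ps|\le\mu R^2+9\nu^2R^2\sqrt N/\mu .
\]
The choice $\mu=3\nu N^{1/4}$ gives $\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:key}]
The idea is to extract a factor $C^{1/2}$ from $X=\cE(ZZ^T)-C$, and then to remove $D$ by integrating by parts.

Write $K=\sum_i\gamma_i'K_i$, with deterministic $K_i$ and i.i.d.\ standard Gaussian $\gamma_i'$, so that $\cE(B)=\sum_iK_iBK_i^T$. We have $\sum_i\langle K_i,B\rangle^2=\E\langle K,B\rangle^2\le2\kappa^2\|B\|_F^2$. By duality,
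\begin{equation}\label{eq:dual}
\Big\|\sum_ic_iK_i\Big\|_F^2\le2\kappa^2\sum_ic_i^2\qquad\text{for all real }(c_i).
\end{equation}
Since $C=\sum_i\E(K_iZ)(K_iZ)^T$, each $K_iZ$ lies in the range of $C$ almost surely. Let $C^{-1/2}$ be the pseudo-inverse of $C^{1/2}$, and put $u_i=C^{-1/2}K_iZ$. Then
\begin{equation}\label{eq:rank}
K_iZ=C^{1/2}u_i,\qquad\E\sum_i\|u_i\|^2=\operatorname{rank}C\le N .
\end{equation}

Consider the linear map $\cA(B)=BC^{1/2}+C^{1/2}B^T$, and let $\cA^+$ be its pseudo-inverse for the Frobenius inner product. Since $X=\cA(\frac12XC^{-1/2})$, the matrix $Y=\cA^+X$ satisfies $\cA(Y)=X$. It is a bounded Lipschitz function of $\omega$, and $\E Y=0$. For each coordinate $\omega_j$,
\[
\partial_jX=\cA\Big(\sum_iK_i\,\partial_jZ\,u_i^T\Big).
\]
The $p$-th column of the matrix in parentheses is $(\sum_iu_{ip}K_i)\,\partial_jZ$. Since $\cA^+\cA$ is an orthogonal projection, \eqref{eq:dual} and \eqref{eq:rank} give
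\begin{equation}\label{eq:gradY}
\E\sum_j\|\partial_jY\|_F^2\le\E\sum_{p=1}^N\Big\|\Big(\sum_iu_{ip}K_i\Big)\nabla Z\Big\|_F^2\le2\kappa^2L^2N .
\end{equation}
By the Poincar\'e inequality, $\E\|Y\|_F^2$ obeys the same bound.

Because $D$ is symmetric, $\langle D,X\rangle=2\langle DC^{1/2},Y\rangle=2\langle\nabla_gZ,Y\rangle$. Integration by parts in $g$ gives
\[
\E\langle\nabla_gZ,Y\rangle=\E Z^T\zeta,\qquad\zeta_q=\sum_{p=1}^N\big(g_pY_{qp}-\partial_{g_p}Y_{qp}\big).
\]
Apply \eqref{eq:stein2} to each row of $Y$, conditionally on the coordinates outside $g$. With \eqref{eq:gradY}, this yields $\E\|\zeta\|^2\le4\kappa^2L^2N$. Hence $|\E\langle D,X\rangle|\le2\rho\|\zeta\|_{L^2}\le4\kappa\rho L\sqrt N$.
\end{proof}

\section{Concentration and the minimizer}

\begin{proof}[Proof of the tail bound]
Write $G$ as a linear function of a standard Gaussian vector $\gamma$. For fixed $(w,v)$, the Lipschitz constant of $\gamma\mapsto v^TGw$ is the standard deviation of $v^TGw$, which is at most $\sigma R_wR_v$. Minima and maxima preserve this bound. So each one-sided deviation of $\Phi(G)$ from its mean by more than $\eta$ has probability at most $e^{-\eta^2/(2\sigma^2R_w^2R_v^2)}$. This completes Parts 1 and 2.
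\end{proof}

\begin{proof}[Proof of Part 3]
The functional $W\mapsto\sup_V\cL(W,V)$ is bounded, lower semicontinuous and $\mu$-strongly convex on a closed convex subset of $L^2$. It therefore has a unique minimizer $W_\star$, and it is at least $\ps+\frac\mu2\|W-W_\star\|_{L^2}^2$. Likewise, $w_\Phi$ exists and is unique.

Let $f$ be continuous on $\cS_w$, with $f+\frac\mu4\|w\|^2$ convex. Let $\Phi^f$ and $\ps^f$ be the two values for $\psi+f$. This function is $\mu/2$-strongly convex in $w$, so Parts 1 and 2 apply to both $\psi$ and $\psi+f$ with error $\delta$. Moreover,
\begin{equation}\label{eq:perturb}
\Phi^f\le\Phi+f(w_\Phi),\qquad\ps^f\ge\ps+\inf_W\E\big[\tfrac\mu2\|W-W_\star\|^2+f(W)\big].
\end{equation}

By Kantorovich duality \cite[Theorem 1.3]{Villani}, $\frac\mu4\mathcal W_2^2$ is the supremum of $\E f_1(W_\star)-\E f_2(w_\Phi)$ over continuous $f_1,f_2$ on $\cS_w$ with $f_1(x)-f_2(w)\le\frac\mu4\|x-w\|^2$. Given such a pair, take
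\[
f(w)=\max_{x\in\cS_w}\ f_1(x)-\tfrac\mu4\|x-w\|^2 .
\]
This $f$ is admissible and $f\le f_2$. The infimum in \eqref{eq:perturb} is at least $\E f_1(W_\star)$. Hence
\[
\E f_1(W_\star)-\E f_2(w_\Phi)\le(\ps^f-\E\Phi^f)+(\E\Phi-\ps)\le2\delta ,
\]
which proves the Wasserstein bound.

Next take $f=-\frac\mu4\dist(\cdot,\cS)^2$, which is also admissible. Since $\dist(W,\cS)^2\le2\|W-W_\star\|^2+2\dist(W_\star,\cS)^2$, the infimum in \eqref{eq:perturb} is at least $-\frac\mu2\E\dist(W_\star,\cS)^2$. Outside an event of the stated probability, $\Phi\le\ps+\delta+\eta$ and $\Phi^f\ge\ps^f-\delta-\eta$. In that case
\[
\tfrac\mu4\dist(w_\Phi,\cS)^2\le\Phi-\Phi^f\le2(\delta+\eta)+\tfrac\mu2\E\dist(W_\star,\cS)^2 .\qedhere
\]
\end{proof}

\section{Applications}

\subsection{Proof of Theorems \ref{thm:blocks} and \ref{thm:matrix}}

We treat general $r$. Theorem \ref{thm:blocks} corresponds to $r=s=1$.

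{\bf 1. The parameters.} The covariance operator of \eqref{eq:kron} is $M\mapsto\sum_\ell B_\ell^TB_\ell MA_\ell^TA_\ell$, which gives the formula for $\kappa$. For vectors $w$ and $v$, the identity $\E[G_\ell MG_\ell]=M^T$ shows that $\E[Gwv^TG]$ is the image of $vw^T$ under this operator. Its Frobenius norm is thus at most $\kappa^2\|w\|\|v\|$.

We apply Theorem \ref{thm:main} to $I_r\otimes G$, in dimension $r(n+d)$. Its inner product with a block matrix $(M^{ij})$ is $\langle G,\sum_iM^{ii}\rangle$, so its covariance has norm $r\kappa^2$. We may take $\sigma=s\kappa$, because $\E\langle y,Gw\rangle^2\le\kappa^2\|yw^T\|_F^2\le\kappa^2\|w\|^2\|y\|_F^2$, and similarly for $v$. Summing the squared bound of the previous paragraph over pairs of columns, we may take $\tau=\kappa^2$. Since $s\sqrt r\ge1$, we get $\nu^2=s\sqrt r\,\kappa^2$. This gives the stated $\Delta$ and $\Delta_\mu$.

Every inf-sup in the two theorems is $1$-Lipschitz in $\psi$ for the uniform norm. So from now on we may assume that $\psi$ is strongly convex-concave.

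{\bf 2. A solution of \eqref{eq:scalarSC}.} Let $(Q,\Lambda)$ solve \eqref{eq:SC} in the split version. Use superscripts $i,j\le r$ for the blocks that belong to columns $i$ and $j$. Define PSD matrices by
\begin{align*}
(\alpha_\ell^2)_{ij}&=\tr(A_\ell Q_{ww}^{ij}A_\ell^T),&(q_\ell)_{ij}&=-\tr(A_\ell\Lambda_{ww}^{ij}A_\ell^T),\\
(\beta_\ell^2)_{ij}&=\tr(B_\ell Q_{vv}^{ij}B_\ell^T),&(p_\ell)_{ij}&=\tr(B_\ell\Lambda_{vv}^{ij}B_\ell^T).
\end{align*}
We have $\E[G^TMG]=\sum_\ell\tr(B_\ell MB_\ell^T)A_\ell^TA_\ell$, and symmetrically for $\E[GMG^T]$. So $\xi$ can be realized as
\[
\xi_w=\sum_\ell A_\ell^Tg_\ell\beta_\ell,\qquad\xi_v=\sum_\ell B_\ell^Th_\ell\alpha_\ell ,
\]
and $\hat z(\cE(\Lambda),\xi)$ is the saddle point of \eqref{eq:scalarAO}. The equation $\E ZZ^T=Q$ gives the first two equations of \eqref{eq:scalarSC}. By \eqref{eq:regress}, the columns $W_i$ and $g_{\ell,m}$ satisfy
\[
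\E W_ig_{\ell,m}^T=\sum_j(\beta_\ell)_{jm}\Lambda_{ww}^{ij}A_\ell^T .
\]
Multiplying by $A_\ell$ and taking the trace gives the fourth equation. The third follows in the same way. For this solution, $\cL'(W,V)=\E[\psi(Z)+\langle\xi,Z\rangle]=\ps$.

{\bf 3. Every solution attains \eqref{eq:nested}.} Take any solution of \eqref{eq:scalarSC}, and any attainable $\beta'$. Choose orthogonal matrices $O_\ell$ with $\tr(\beta'_\ell q_\ell\beta_\ell O_\ell)=\|\beta'_\ell q_\ell\beta_\ell\|_*$. Let $(\tilde W,\tilde V)$ be the function $(W,V)$ evaluated at $(g_\ell O_\ell^T,h_\ell)_\ell$. Then $\alpha(\tilde W)=\alpha$ and
\[
\E\langle g_\ell\beta_\ell',A_\ell\tilde W\rangle=-\|\beta'_\ell q_\ell\beta_\ell\|_* .
\]
Let $\beta(V')=\beta'$. The joint expected Gram matrix of $B_\ell\tilde V$ and $B_\ell V'$ is PSD, so $\E(B_\ell\tilde V)^TB_\ell V'=\beta_\ell\Theta_\ell\beta'_\ell$ for some $\Theta_\ell$ with $\|\Theta_\ell\|\le1$. Hence $\E\langle B_\ell\tilde Vq_\ell,B_\ell V'\rangle\le\|\beta'_\ell q_\ell\beta_\ell\|_*$, and
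\[
\cL'(\tilde W,V')\le\E\Big[\psi(\tilde W,V')+\sum_\ell\langle h_\ell\alpha_\ell-B_\ell\tilde Vq_\ell,\ B_\ell V'\rangle\Big].
\]
By Part 1 of Lemma \ref{lm:saddle}, the integrand is maximized at $V'=\tilde V$. By \eqref{eq:scalarSC}, its expectation there is $\cL'(W,V)$. So the right side of \eqref{eq:nested} is at most $\cL'(W,V)$.

Conversely, given any attainable $\alpha'$, rotate the $h_\ell$ in the same way, using the matrices $\alpha_\ell'p_\ell\alpha_\ell$. This produces $\tilde V$ with $\beta(\tilde V)=\beta$ such that $\cL'(W',\tilde V)\ge\cL'(W,V)$ whenever $\alpha(W')=\alpha'$. So the right side of \eqref{eq:nested} equals $\cL'(W,V)$ for every solution, and by Step 2 it equals $\ps$.

When $r=1$ we can always take $O_\ell=1$. Then $(W,V)$ is a saddle point of $\cL'$, which proves Theorem \ref{thm:blocks}. \qed

\subsection{Proof of Theorem \ref{thm:reg}}

Take a solution of \eqref{eq:SC} in the split version. The matrices $\cE(Q)$ and $\cE(\Lambda)$ are block diagonal, so \eqref{eq:prox} separates into the two minimizations in the statement. The diagonal blocks of \eqref{eq:SC} are then \eqref{eq:regSC}, with $\Lambda_w=-\Lambda_{ww}$ and $\Lambda_v=\Lambda_{vv}$. This proves existence.

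Now take any solution of \eqref{eq:regSC}, and work in the coupled version. Put $\Lambda=\diag(-\Lambda_w,\Lambda_v)$, so that $\cE(\Lambda)$ is block diagonal. Let $Q\succeq0$ have diagonal blocks $Q_w$ and $Q_v$. The two blocks of $\xi\sim\cN(0,\cE(Q))$ have the laws in the statement, and
\[
Z=\hat z(\cE(\Lambda),\xi)=(W(\xi_w),V(\xi_v)).
\]
So $Q\mapsto\E ZZ^T$ maps the compact convex set of such $Q$ continuously into itself, and it has a fixed point. Applying \eqref{eq:regress} to $W$ and to $V$ gives $\E Z\xi^T=\Lambda\cE(Q)$. Thus $(Q,\Lambda)$ solves \eqref{eq:SC} in the coupled version. The two bounds are now Parts 2 and 3 of Theorem \ref{thm:main}, with $\sigma=\nu=\kappa$. \qed

\begin{thebibliography}{99}
\bibitem{ABGVH} D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi, ``A novel Gaussian min-max theorem and its applications,'' arXiv:2402.07356.
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol. 234, 2023.
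\bibitem{BHX} Z. Bao, Q. Han and X. Xu, ``A leave-one-out approach to approximate message passing,'' arXiv:2312.05911.
\bibitem{BZ} P. C. Bellec and C.-H. Zhang, ``Second-order Stein: SURE for SURE and other applications in high-dimensional inference,'' \emph{Ann. Statist.}, vol. 49, 2021.
\bibitem{Bolthausen} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol. 325, 2014.
\bibitem{BP} D. Bosch and A. Panahi, ``A novel convex Gaussian min max theorem for repeated features,'' \emph{AISTATS}, 2025.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLO} B. \c{C}akmak, Y. M. Lu and M. Opper, ``A convergence analysis of approximate message passing with non-separable functions and applications to multi-class classification,'' arXiv:2402.08676.
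\bibitem{CCPV} M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand, ``State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees,'' arXiv:2507.19611.
\bibitem{GMH} R. Ghane, V. Malik and B. Hassibi, ``A convex Gaussian min-max theorem for matrix variables,'' arXiv:2612.44434.
\bibitem{Gordon} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol. 50, 1985.
\bibitem{MHA} M. E. Mallory, K. H. Huang and M. Austern, ``Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation,'' \emph{COLT}, 2025, arXiv:2502.15752.
\bibitem{Stojnic} M. Stojnic, ``A framework to characterize performance of LASSO algorithms,'' arXiv:1303.7291.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, ``The Gaussian min-max theorem in the presence of convexity,'' arXiv:1408.4837.
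\bibitem{Villani} C. Villani, \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\bibitem{VDN} D. Voiculescu, K. Dykema and A. Nica, \emph{Free Random Variables}. American Mathematical Society, 1992.
\bibitem{ZLTL} T. Zhang, C. Louart, M. Tiomoko and Z. Liao, ``An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization,'' arXiv:2611.27754.
\end{thebibliography}
\end{document}
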